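# Beyond Loss-Based Aggregation: Finding the Fastest Weights in $\tilde O(\sqrt\kappa)$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), aggregation weights determine both how fast training converges and where it ends. The Exp-$\alpha$ paper proposed giving up accuracy for speed through these weights. We ask for the best such exchange: given an error budget, which weights converge fastest, and what does it cost to find them? For least-squares clients with arbitrary heterogeneity and any number of local steps, we find $(1+\varepsilon)$-optimal weights in $\tilde O(\sqrt{\kappa^*})$ rounds, where $\kappa^*$ is the best condition number within the budget. Up to logarithms, this is the cost of one accelerated training run with the optimal weights known in advance, and we prove a matching lower bound. The result follows from a general theorem: every mixed packing–covering semidefinite program can be solved to accuracy $\varepsilon$ in $\tilde O(\sqrt\kappa)$ rounds of matrix–vector products, where $\kappa$ bounds the covering matrix at one feasible point. The best previous bound we know of is $\tilde O(\kappa^{1.5})$, for a special case. For optimal row scaling of a matrix, the square-root rate had been derived from a conjectured solver; we obtain it unconditionally.

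## 1 Introduction

Federated Learning trains a shared model by averaging updates computed on clients (McMahan et al., 2017). The default weights are proportional to dataset sizes, which can be slow under imbalance. If $N-1$ equally sized clients observe one feature and a single client observes another, proportional weights give condition number $N-1$, while balanced weights give condition number $1$.

The paper *Exp-$\alpha$: Beyond Proportional Aggregation in Federated Learning* studies this freedom. It bounds the error of FedAvg by a vanishing term plus a non-vanishing term, and uses clients' losses to shift the balance between them. It leaves open which weights are best. The answer depends on how the clients' curvatures fit together, which a single loss value per client does not reveal.

**Definition 1** *Let $Q_i\succeq0$ be the linear part of client $i$'s update (Sec. 3.3). Let $\Gamma_i$ bound its excess loss at the global optimum. For weights $\rho$ in the simplex, put*

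$$\mu_\rho=\lambda_{\min}\Big(\sum_i\rho_iQ_i\Big),\qquad \kappa_\rho=\frac{\lambda_{\max}(\sum_i\rho_iQ_i)}{\mu_\rho},\qquad \mathrm{err}(\rho)=\frac{\sum_i\rho_i\Gamma_i}{\mu_\rho}.$$

*The rate–error frontier is $\kappa^*(\beta)=\inf\{\kappa_\rho:\mu_\rho>0,\ \mathrm{err}(\rho)\le\beta\}$.*

With server momentum, weights on this frontier train in about $\sqrt{\kappa^*}$ rounds. Even without an error budget, the best known method for finding them takes $\tilde O((\kappa^*)^{1.5})$ rounds (Jambulapati et al., 2023), which is slower than training without momentum. We remove this gap. Our contributions are:

- We solve general mixed packing–covering semidefinite programs (SDPs) in $\tilde O(\sqrt\kappa)$ rounds (Thm. 1).
- We compute any point of the frontier in $\tilde O(\sqrt{\kappa^*(\beta)})$ rounds (Corollary 1.1) and show that the exponent is optimal (Thm. 2).
- We compute a near-optimal row scaling of a matrix $A$ in time $\tilde O(\mathrm{nnz}(A)\sqrt{\kappa^*})$ (Corollary 1.2).

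## 2 Background and Related Works

**Aggregation.** Loss-dependent weights or sampling probabilities appear in Li et al. (2020), Cho et al. (2020) and the Exp-$\alpha$ paper. Kuruzov et al. (2026) learn weights that cancel client bias. Charles & Konečný (2021) showed that on quadratics FedAvg minimizes a surrogate objective, which we use below. They and Wang (2026) study the rate–error trade-off created by local updates. Here the local update is fixed and the weights are optimized.

**Positive SDPs.** Pure packing SDPs can be solved in polylogarithmically many iterations (Allen-Zhu et al., 2016; Peng et al., 2016). Matrix covering constraints have resisted these methods. A general solver was claimed by Jambulapati et al. (2020), but an error was later found in it, as recorded in Jambulapati et al. (2023).

**Optimal reweighting.** Optimal scalings can be computed by semidefinite programming (Qu et al., 2022). The closest work is Jambulapati et al. (2023, Thms. 2 and 6). Given factored matrices $C_i\succeq0$, it minimizes the condition number of $\sum_iw_iC_i$ using $\tilde O(\kappa^{1.5})$ products. Its Appendix D obtains the rate $\sqrt\kappa$ for row scaling under the hypothesis that a width-independent solver exists. We need no such hypothesis, and we allow unrelated packing and covering matrices.

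**Techniques.** We use matrix multiplicative weights (Arora & Kale, 2007) and Nesterov's momentum. Lemma 1 adapts the spectral filters of robust statistics (Dong et al., 2019; Diakonikolas et al., 2022). The stages of Lemma 4 resemble iterative localization (Feldman et al., 2020). The main new step is that lemma's repair of weights that have overfitted a small sketch.

## 3 Going Beyond Loss-Based Aggregation

Sec. 3.1 fixes the communication model, and Sec. 3.2 states the main theorem. Sec. 3.3 applies it to FedAvg and gives the lower bound. Sec. 3.4 outlines the method. Complete proofs are in the Appendix.

### 3.1 Optimal Aggregation: Assumptions and Notations

Client $i\in\{1,\dots,N\}$ holds positive semidefinite (PSD) matrices $P_i\in\mathbb R^{n\times n}$ and $C_i\in\mathbb R^{d\times d}$ of any rank. Write $P(w)=\sum_iw_iP_i$ and $C(w)=\sum_iw_iC_i$.

**Assumption 1** *In one round, the server broadcasts a vector $x$, learns the scalars $x^\top C_ix$, chooses weights $w\ge0$, and learns $C(w)x$. It may do the same with $P$ in place of $C$.*

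**Assumption 2** *For a given $\kappa\ge1$, some unknown $w^*\ge0$ satisfies $P(w^*)\preceq I$ and $I\preceq C(w^*)\preceq\kappa I$.*

A round costs each client one matrix–vector product, and vectors reach the server only as weighted sums. We use exact real arithmetic. Norms and inner products are Euclidean or Frobenius. The notation $\tilde O$ hides fixed powers of $1/\varepsilon$ and $\log(Nnd\kappa/\delta)$.

### 3.2 Optimal Aggregation: Round Complexity

**Theorem 1** *Under Assumptions 1 and 2, for any $\varepsilon,\delta\in(0,1/2)$, a randomized protocol returns, with probability at least $1-\delta$, weights $w\ge0$ such that*

$$P(w)\preceq(1+\varepsilon)I,\qquad(1-\varepsilon)I\preceq C(w)\preceq(1+\varepsilon)\kappa I.$$

*It uses $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(N+n+d)$ server operations per round.*

The parameter $\kappa$ refers to one feasible solution. The individual matrices and their proportional average may be arbitrarily ill-conditioned.

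### 3.3 Optimal Aggregation: Trade-off between Speed and Error

**Assumption 3** *Each local objective is $F_i(\mathbf W)=F_i(\mathbf W_i^*)+\frac12(\mathbf W-\mathbf W_i^*)^\top H_i(\mathbf W-\mathbf W_i^*)$ with $0\preceq H_i\preceq LI$. Clients take $E$ gradient steps of size $\eta\le1/L$. The proportional objective $F$ has a minimizer $\mathbf W^*$, and bounds $\Gamma_i\ge F_i(\mathbf W^*)-F_i(\mathbf W_i^*)$ are given.*

The bounds $\Gamma_i$ are unnecessary when $\beta=\infty$. Starting from $\mathbf W$, client $i$ moves by $-\eta E\,Q_i(\mathbf W-\mathbf W_i^*)$, where

$$Q_i=\frac{I-(I-\eta H_i)^E}{\eta E},\qquad 0\preceq Q_i\preceq H_i.$$

Thus $Q_ix$ is a scaled difference of two local updates, and local training implements Assumption 1.

**Corollary 1.1** *Under Assumption 3, let $\beta\in(0,\infty]$ have $\kappa^*(\beta)<\infty$. Without knowing $\kappa^*(\beta)$, the server can, with probability at least $1-\delta$ and in $\tilde O(\sqrt{\kappa^*(\beta)})$ rounds, find $\rho$ with*

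$$\kappa_\rho\le(1+\varepsilon)\kappa^*(\beta),\qquad\mathrm{err}(\rho)\le(1+\varepsilon)\beta.$$

*Let $\mathbf W_\rho$ be the fixed point of FedAvg with these weights. After $R$ further rounds with Nesterov's method at the server,*

$$F(\mathbf W^R)-F(\mathbf W^*)\le\underbrace{L(1+\kappa_\rho)e^{-R/\sqrt{\kappa_\rho}}\|\mathbf W^0-\mathbf W_\rho\|^2}_{\text{vanishing}}+\underbrace{2L\,\mathrm{err}(\rho)}_{\text{non-vanishing}}.$$

Like the corresponding term in the Exp-$\alpha$ paper, the last term is an upper bound on the bias. The frontier is defined with respect to that bound.

**Corollary 1.2** *Let $A\in\mathbb R^{N\times d}$ have full column rank and no zero rows. Let $\kappa^*$ be the infimum of the condition number of $A^\top\mathrm{diag}(w)A$ over $w\ge0$. With probability at least $1-\delta$, weights attaining at most $(1+\varepsilon)\kappa^*$ can be found in time $\tilde O(\mathrm{nnz}(A)\sqrt{\kappa^*})$.*

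**Theorem 2** *There are constants $\varepsilon_0,\delta_0,c_0>0$ such that the following holds for all large $\kappa$. Suppose a protocol in the model of Assumption 1, with $C_i=Q_i$, returns $\kappa_\rho\le(1+\varepsilon_0)\kappa^*(\infty)$ with probability at least $1-\delta_0$ whenever $N=2$, $E=1$ and $\kappa^*(\infty)\le\kappa$. Then it needs at least $c_0\sqrt\kappa$ rounds in the worst case.*

### 3.4 Optimal Aggregation: The Power Functions

We replace the covering constraint by $(C(w)+\varepsilon I)^{-1}\preceq I$. This matrix is at most $I/\varepsilon$ whatever $\kappa$ is. Multiplicative weights therefore reduces the SDP to $\tilde O(1)$ problems of the form

$$\min_{w\ge0}\ V_B(w)+\langle a,w\rangle,\qquad V_B(w):=\langle B,(C(w)+\varepsilon I)^{-1}B\rangle.\tag{1}$$

When $B$ has few columns, we solve a regularized version of (1) by a momentum method with time-varying weights

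$$w_{t,i}=\big(\langle y_t,C_iy_t\rangle/\pi_{t,i}\big)^{p-1}.$$

Here $y_t$ is the current query, $p=\tilde O(1)$, and the *price* $\pi_{t,i}$ acts as a temperature for client $i$. Prices only increase. Each increase removes energy from the dynamics, so acceleration survives the changing weights.

In (1), however, $B$ has $d$ columns. Weights fitted to a sketch with $\tilde O(1)$ columns need not work for the other directions. We show that they nevertheless contain almost all of the optimal weights, as measured by cost. We keep them, double the cost of any further weight, and fit a fresh sketch. After logarithmically many stages, the missing weight is negligible.

## 4 Conclusion

For least-squares FL, the fastest weights within an error budget cost no more to find than to use, up to logarithms. The same square-root bound holds for all mixed packing–covering SDPs. The FL statements assume exact local gradients and full participation, and the hidden logarithmic powers are large. The method changes its weights $\tilde O(\sqrt\kappa)$ times, so it does not settle whether such SDPs admit polylogarithmic parallel depth.

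# A Appendix

## A.1 Conventions and Standard Facts

Take $\varepsilon\le1/10$. We prove Thm. 1 with error $14\varepsilon$, which suffices after rescaling $\varepsilon$. The proof uses $\tilde O(\sqrt\kappa)$ random events. Each fails with conditional probability at most $\delta$ divided by their number, at logarithmic cost. "With high probability" (w.h.p.) refers to this convention.

**Fact 1** (Avron & Toledo, 2011). *Let $M$ be a fixed PSD matrix, and let $S$ have $m$ columns with independent $\mathcal N(0,1/m)$ entries. For $\vartheta\in(0,1)$, we have $\mathrm{tr}(S^\top MS)\in(1\pm\vartheta)\,\mathrm{tr}M$ except with probability $2e^{-\Omega(m\vartheta^2)}$.*

**Fact 2** (Matrix multiplicative weights; Arora & Kale, 2007). *Let $0\preceq M_l\preceq\Omega I$ be adaptively chosen $s\times s$ matrices and let $\vartheta\in(0,1]$. Put $X_l=\frac\vartheta\Omega\sum_{j<l}M_j$ and $Y_l=e^{X_l}/\mathrm{tr}\,e^{X_l}$. Averaging over at least $\Omega\log(2s)/\vartheta^2$ steps,*

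$$\lambda_{\max}(\mathrm{avg}\,M_l)\le(1+\vartheta)\,\mathrm{avg}\langle Y_l,M_l\rangle+\vartheta.$$

**Normalization.** Replace $P_i$ by $P_i\oplus C_i/\kappa$, and let $n$ denote the new dimension. Then $P(w^*)\preceq I$ still holds, and $\lambda_{\max}(C(w))\le\kappa\lambda_{\max}(P(w))$. By Fact 1, we may discard clients with $P_i=0$ and rescale the others so that $\mathrm{tr}P_i\in[1,2]$. In particular, $\sum_iw_i^*\le n$.

**Parameters.** For a large absolute constant $K$, set

$$J=\Big\lceil\log_2\frac{32\kappa n}{\varepsilon^3}\Big\rceil,\quad p=\Big\lceil\frac K\varepsilon\log\frac{Nn\kappa}\varepsilon\Big\rceil,\quad q=\frac p{p-1},\quad k=4p,\quad\omega=\frac{6J}\varepsilon,$$

$$\nu=\frac{\varepsilon^2}{10^4pJ^2},\quad\theta=\frac{\varepsilon\nu}5,\quad D=\frac4\varepsilon,\quad\Lambda=\frac{(2+k^4)D}\theta.$$

These numbers and their reciprocals are $\tilde O(1)$. Since $\Lambda$ is bounded by a polynomial in $p$, a large $K$ ensures

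$$2^p\ge704\Lambda n,\qquad4^p\ge2N,\qquad\iota:=(1+\varepsilon)^{1-p}\le\frac{\varepsilon^2}{4\kappa NnJ}.$$

Powers and ratios of vectors are entrywise. Define $\phi(w)=w^q/q$. Young's inequality and $w_i^*\le n$ give

$$w_i\le(1+\varepsilon)\phi(w_i)+\iota\quad\text{for all }w\ge0,\qquad\phi(w^*)\le(1+\varepsilon)w^*.\tag{2}$$

For $b\ge0$ and prices $\pi>0$, define

$$U(b,\pi)=\max_{w\ge0}\ \langle w,b\rangle-\langle\pi,\phi(w)\rangle=\frac1p\sum_i\pi_i(b_i/\pi_i)^p.$$

The maximum is attained at $w=(b/\pi)^{p-1}$.

**Implementing Fact 2.** We use it with $\Omega,1/\vartheta=\tilde O(1)$ and matrices of the form $P(w)$ or $P(w)\oplus(C(w)+\varepsilon I)^{-1}$. Thus $0\preceq X_l\preceq\tilde O(1)I$.

Each inverse has condition number $\tilde O(\kappa)$, so a Chebyshev polynomial of degree $\tilde O(\sqrt\kappa)$ approximates it to any prescribed accuracy $e^{-\tilde O(1)}$. Composing with a Taylor polynomial of degree $\tilde O(1)$ gives a block-diagonal linear operator $G$ within $\vartheta/20$ of $e^{X_l/2}$ in operator norm. Because $e^{X_l/2}\succeq I$, the matrix $GG^\top$ approximates $e^{X_l}$ within factors $(1\pm\vartheta/20)^2$.

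Fact 1 then estimates the required traces. After scaling, we obtain w.h.p.:

- overestimates, within a factor $1+\vartheta$, of the inner products of all $P_i$ with the first block of $Y_l$;
- if there is a second block $Y_l''$, an operator $B$ with $Y_l''\preceq BB^\top\preceq(1+\vartheta)Y_l''$.

The estimates, and each product with $B$, cost $\tilde O(\sqrt\kappa)$ rounds.

## A.2 Algorithm Description

The inner routine receives base weights $u\ge0$ with $P(u)\preceq\omega I$, a matrix $c\in\mathbb R^{d\times m}$ with $m=\tilde O(1)$ and $\|c\|^2\le4$, and costs $a>0$. For $x\in\mathbb R^{d\times m}$, write

$$b_i(x)=\langle x,C_ix\rangle,\qquad A(w)=C(u+w)+\varepsilon I.$$

Set $K_0=2820e^8$ and

$$h=\frac1{4\left[\kappa(13pK_0\Lambda+\omega)+1\right]},\qquad\gamma=\sqrt{h\varepsilon},\qquad T=\Big\lceil\frac{4D}{\gamma\theta}\Big\rceil=\tilde O(\sqrt\kappa).$$

**Algorithm 1.** Start with $x_0=v_0=0$ and prices $a$. For $t=0,\dots,T-1$:

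1. Raise the prices by Lemma 1 below with $b=b(x_t)$. Call the result $\pi_t$.
2. Set $s_t=(1-\gamma)v_t$, $\ y_t=x_t+s_t$, and $w_t=(b(y_t)/\pi_t)^{p-1}$.
3. Aggregate $g_t=2(A(w_t)y_t-c)$ and set $\Delta_t=-hg_t$.
4. Set $v_{t+1}=s_t+\Delta_t$ and $x_{t+1}=x_t+v_{t+1}$.
5. Raise the prices to $\pi_t'=\pi_t+k^4b(\Delta_t)$.

Return $\bar w=\frac1T\sum_tw_t$.

## A.3 Lemmas

**Lemma 1** *Filtering. Suppose $0\le b\le9\pi$. In $\tilde O(1)$ rounds we can find prices $\pi_i^+=\pi_i+\langle Z,P_i\rangle$ with $Z\succeq0$ such that*

$$U(b,\pi^+)\le U(b,\pi)-\tfrac\Lambda2\mathrm{tr}Z\qquad\text{and, w.h.p.,}\qquad P\big((b/\pi^+)^p\big)\preceq704\Lambda I.$$

**Lemma 2** *Acceleration. Algorithm 1 uses $\tilde O(\sqrt\kappa)$ rounds. W.h.p., $P(\phi(\bar w))\preceq4K_0\Lambda I$, and for all $w\ge0$,*

$$V_c(u+\bar w)+\langle a,\phi(\bar w)\rangle\le V_c(u+w)+\langle a,\phi(w)\rangle+\theta\big(1+\lambda_{\max}(P(\phi(w)))\big).$$

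Define the convex regularizer $\mathcal R_a(w)=\langle a,\phi(w)\rangle+\varepsilon\lambda_{\max}(P(\phi(w)))$.

**Lemma 3** *Solving a sketch. For the same inputs, in $\tilde O(\sqrt\kappa)$ rounds we can find $\hat w\ge0$ such that, w.h.p., for all $w\ge0$,*

$$V_c(u+\hat w)+\mathcal R_a(\hat w)\le(1+\nu)\big(V_c(u+w)+\mathcal R_a(w)\big)+\nu.$$

**Lemma 4** *Repair. Suppose $B\in\mathbb R^{d\times d}$ has $\|B\|^2\le2$, that $\varepsilon/n\le a_i\le4$, and that $\mathrm{OPT}:=V_B(w^*)+\langle a,w^*\rangle\le2$. Using $\tilde O(1)$ products with $B$ and $\tilde O(\sqrt\kappa)$ rounds, we can find $u\ge0$ such that, w.h.p.,*

$$P(u)\preceq\omega I,\qquad V_B(u)+\langle a,u\rangle\le\mathrm{OPT}+8\varepsilon.$$

## A.4 Proof of Theorem 1

Let $M(w)=P(w)\oplus(C(w)+\varepsilon I)^{-1}$, so that $M(w^*)\preceq I$. Run Fact 2 with $\vartheta=\varepsilon$ and $\Omega=\omega$.

At step $l$, write $Y_l=Y_l'\oplus Y_l''$. Take $B$ from A.1, and let $a_i$ be the overestimate of $\langle Y_l',P_i\rangle$ plus $\varepsilon/n$. Since $\sum_iw_i^*\le n$,

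$$V_B(w^*)+\langle a,w^*\rangle\le(1+\varepsilon)\langle Y_l,M(w^*)\rangle+\varepsilon\le1+2\varepsilon.$$

Lemma 4 returns $u^l$, and we set $M_l=M(u^l)$. Then $0\preceq M_l\preceq\omega I$ and

$$\langle Y_l,M_l\rangle\le V_B(u^l)+\langle a,u^l\rangle\le1+10\varepsilon.$$

After $\tilde O(1)$ steps, let $w=\mathrm{avg}\,u^l$. Operator convexity of the inverse and Fact 2 give

$$M(w)\preceq\mathrm{avg}\,M_l\preceq(1+13\varepsilon)I.$$

The first block gives both upper bounds in the theorem. The second gives $C(w)\succeq(1-14\varepsilon)I$. Each step takes $\tilde O(\sqrt\kappa)$ rounds. The server performs only vector operations and the scalar searches in Lemma 1. ∎

## A.5 Proof of Lemmas

*Proof of Lemma 1.*

Let $\chi=(b/\pi)^p$ and $H=P(\chi)$ at the current prices. Fix an integer $r=\tilde O(1)$, and repeat the following step, stopping if $H=0$.

Draw a standard Gaussian vector $\xi$. Compute $\zeta=H^r\xi$ and $z=\zeta/\|\zeta\|$, and collect the scalars $z^\top P_iz$. If $z^\top Hz>2\Lambda$, add $\tau z^\top P_iz$ to each price, choosing $\tau$ so that the new matrix $H'$ satisfies $z^\top H'z\in[\Lambda,2\Lambda]$. Otherwise keep $H'=H$.

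The quadratic form decreases continuously to zero as $\tau$ grows, so $\tau$ exists. Finding it needs no communication. In all our calls the prices are at least $\varepsilon/n$ and polynomially bounded, so $\tilde O(1)$ bisection steps suffice.

During the increase,

$$\frac{dU}{d\tau}=-\Big(1-\frac1p\Big)z^\top H(\tau)z\le-\frac\Lambda2.$$

Taking $Z=\sum\tau zz^\top$ proves the first claim.

For the second claim, let $\Phi=\mathrm{tr}H^{2r+1}$. Since $0\preceq H'\preceq H$, Jensen's inequality in an eigenbasis of $H'$ gives

$$\Phi'\le\mathrm{tr}(H'H^{2r})=\sum_i\chi_i'\langle P_i,H^{2r}\rangle.$$

Call $i$ *unlucky* if $\zeta^\top P_i\zeta<\langle P_i,H^{2r}\rangle/44$. A PSD Gaussian quadratic form $\mathcal Q$ of mean one has $\mathbb Ee^{-s\mathcal Q}\le(1+2s)^{-1/2}$. Taking $s=22$ gives $\Pr(\mathcal Q<1/44)\le1/4$, so each client is unlucky with probability at most $1/4$.

The remaining clients contribute at most $44\zeta^\top H'\zeta\le88\Lambda\|\zeta\|^2$. Using $\chi'\le\chi$ for the unlucky ones,

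$$\mathbb E\Phi'\le\frac\Phi4+88\Lambda\,\mathrm{tr}H^{2r}\le\frac\Phi2+\frac n4(352\Lambda)^{2r+1}.$$

The last step splits the eigenvalues at $352\Lambda$.

Initially $\lambda_{\max}(H)\le2N9^p$. After $\lceil(2r+1)\log_2(2N9^p)\rceil$ repetitions, $\mathbb E\Phi\le n(352\Lambda)^{2r+1}$. By Markov's inequality, $\lambda_{\max}(H)>704\Lambda$ has probability at most $n2^{-2r-1}$. ∎

*Proof of Lemma 2.*

Write $|x|_i=\sqrt{b_i(x)}$, which is a seminorm. Define the convex function

$$f_\pi(x)=\langle x,A(0)x\rangle-2\langle c,x\rangle+U(b(x),\pi)=\max_{w\ge0}\big[\langle x,A(w)x\rangle-2\langle c,x\rangle-\langle\pi,\phi(w)\rangle\big].$$

Then $g_t=\nabla f_{\pi_t}(y_t)$. For all $x$ and $w\ge0$,

$$-f_\pi(x)\le V_c(u+w)+\langle\pi,\phi(w)\rangle.\tag{3}$$

Taking $w=0$ gives $f_\pi\ge-D$.

**Step 1: Each client sees slow motion.** We prove by induction that Lemma 1 applies at step $t$ and that

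$$|x_t|_i\le\sqrt{2\pi_{t,i}},\qquad|v_t|_i\le\sqrt{\pi_{t,i}}/p.\tag{4}$$

Lemma 1 applies at $t=0$. Step 2 will verify its hypothesis at $t+1$ from (4).

Put $\chi=(b(x_t)/\pi_t)^p$. Taking traces in Lemma 1 gives $\chi_i\le704\Lambda n\le2^p$, which is the first bound.

For the second, set $x_j=v_j=0$ for $j<0$. Prices only increase, so line 5 gives $|\Delta_j|_i\le\sqrt{\pi_{t,i}}/k^2$ for $0\le j<t$. Also $\gamma\le\Lambda^{-1/2}\le k^{-2}$. The induction hypothesis therefore gives

$$|v_{j+1}-v_j|_i=|\Delta_j-\gamma v_j|_i\le2\sqrt{\pi_{t,i}}/k^2.$$

Now use the identity

$$kv_t=x_t-x_{t-k}+\sum_{j=0}^{k-1}(v_t-v_{t-j}).$$

It yields $k|v_t|_i\le(2\sqrt2+1)\sqrt{\pi_{t,i}}$. Since $k=4p$, this proves (4).

**Step 2: Descent.** Drop the index $t$, and define

$$\hat\chi_i=\Big(\max\Big\{\frac{|x|_i}{\sqrt{\pi_i}},\frac12\Big\}+\frac2p\Big)^{2p-2}\le4e^8(\chi_i+4^{-p}).$$

Then $P(\hat\chi)\preceq K_0\Lambda I$. By (4), $w_i\le\hat\chi_i$ and $|y|_i\le2\sqrt{\pi_i}$.

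Let $U_i(y,\pi)=|y|_i^{2p}/(p\pi_i^{p-1})$. We claim that

$$U_i(y+\Delta,\pi')\le U_i(y,\pi)+2w_i\langle y,C_i\Delta\rangle+13p\hat\chi_i|\Delta|_i^2.\tag{5}$$

- Suppose $|\Delta|_i\le\sqrt{\pi_i}/p$. The second derivative of $\lambda\mapsto U_i(y+\lambda\Delta,\pi)$ on $[0,1]$ is at most $4p\hat\chi_i|\Delta|_i^2$. Raising the price only lowers $U_i$, so (5) follows.
- Otherwise $|y|_i\le2p|\Delta|_i$ and $|y+\Delta|_i\le3p|\Delta|_i\le\frac12\sqrt{\pi_i'}$. The left side of (5) is at most $9p\hat\chi_i|\Delta|_i^2$. The linear term is at least $-4p\hat\chi_i|\Delta|_i^2$, so (5) follows again.

In both cases $b_i(x_{t+1})\le9\pi_i'$, which completes the induction.

Sum (5) over clients and add the quadratic part of $f$. We have $C(\hat\chi)\preceq\kappa K_0\Lambda I$ and $A(0)\preceq(\kappa\omega+1)I$. The choice of $h$, followed by convexity, gives

$$f_{\pi_t'}(x_{t+1})\le f_{\pi_t}(y_t)-\tfrac34h\|g_t\|^2\le f_{\pi_t}(x_t)+\langle g_t,s_t\rangle-\tfrac34h\|g_t\|^2.\tag{6}$$

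**Step 3: Prices rise little in total.** Let $Z_t$ be the matrix from line 1. Since $v_0=0$ and $\|s_t\|\le\|v_t\|$,

$$\Sigma:=\sum_t\Big(\frac h2\|g_t\|^2-\langle g_t,s_t\rangle\Big)=\sum_t\frac{\|v_{t+1}\|^2-\|s_t\|^2}{2h}\ge0.$$

Telescope (6) together with Lemma 1, using $f_a(0)=0$ and $f_\pi\ge-D$:

$$\Sigma+\frac h4\sum_t\|g_t\|^2+\frac\Lambda2\sum_t\mathrm{tr}Z_t\le D.\tag{7}$$

The increase in line 5 equals $\langle P_i,\,0\oplus\kappa k^4\Delta_t\Delta_t^\top\rangle$. Hence $a_i\le\pi_{t,i}\le a_i+\langle Z,P_i\rangle$ for a PSD matrix $Z$ with

$$\mathrm{tr}Z\le\frac{2D}\Lambda+4\kappa k^4hD\le\frac{(2+k^4)D}\Lambda=\theta.\tag{8}$$

**Step 4: The averaged weights.** Let $x=A(\bar w)^{-1}c$, so that $\|x\|^2\le D/\varepsilon$. The points $z_t=x_t+s_t/\gamma$ satisfy $z_0=0$ and $z_{t+1}=z_t-hg_t/\gamma$. Expanding $\|z_{t+1}-x\|^2$ gives

$$\sum_t\langle g_t,z_t-x\rangle\le\frac{\gamma\|x\|^2}{2h}+\frac h{2\gamma}\sum_t\|g_t\|^2.$$

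Substitute $y_t=z_t-(1-\gamma)s_t/\gamma$ and use (7):

$$\sum_t\langle g_t,y_t-x\rangle\le\frac{\gamma\|x\|^2}{2h}+\frac{1-\gamma}\gamma\Sigma+\frac h2\sum_t\|g_t\|^2\le\frac{4D}\gamma\le\theta T.\tag{9}$$

The convex function $\psi_t(x')=\langle x',A(w_t)x'\rangle-2\langle c,x'\rangle-\langle\pi_t,\phi(w_t)\rangle$ has value $f_{\pi_t}(y_t)$ and gradient $g_t$ at $y_t$. Since $A$ is affine, $\phi$ is convex and $\pi_t\ge a$,

$$V_c(u+\bar w)+\langle a,\phi(\bar w)\rangle\le-\mathrm{avg}\,\psi_t(x)\le\mathrm{avg}\big[-f_{\pi_t}(y_t)+\langle g_t,y_t-x\rangle\big].$$

Now (3), (8) and (9) give the stated comparison with every $w$.

Finally, $\phi(w_t)\le w_t\,b(y_t)/\pi_t\le4\hat\chi$ at each step. Averaging gives $P(\phi(\bar w))\preceq4K_0\Lambda I$. Each of the $T$ steps takes $\tilde O(1)$ rounds. ∎

*Proof of Lemma 3.*

Run Fact 2 with $\vartheta=\theta$ and $\Omega=4K_0\Lambda$. At step $l$, let $\tilde a_i$ overestimate $\langle Y_l,P_i\rangle$ within a factor $1+\theta$. Apply Lemma 2 with costs $a+\varepsilon\tilde a$, call the result $w^l$, and set $M_l=P(\phi(w^l))$.

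Write $\mathcal J(w)=V_c(u+w)+\mathcal R_a(w)$. For every $w\ge0$, Lemma 2 gives

$$V_c(u+w^l)+\langle a,\phi(w^l)\rangle+\varepsilon\langle Y_l,M_l\rangle\le(1+2\theta/\varepsilon)\mathcal J(w)+\theta.$$

After $\tilde O(1)$ steps, let $\hat w=\mathrm{avg}\,w^l$. Convexity and Fact 2 give

$$\mathcal J(\hat w)\le(1+\theta)\big[(1+2\theta/\varepsilon)\mathcal J(w)+\theta\big]+\theta\le(1+\nu)\mathcal J(w)+\nu.\qquad∎$$

*Proof of Lemma 4.*

Start with $u_0=0$, and put $a^j=2^ja$. For $j=0,\dots,J-1$, draw a fresh sketch $S$ as in Fact 1 with accuracy $\nu$. Apply Lemma 3 with base $u_j$, matrix $c=BS$ and costs $a^j$. Call the result $\hat w_j$, and set $u_{j+1}=u_j+\hat w_j$. Return $u_J$.

We track the best completion of $u_j$ for the *unsketched* problem:

$$\Psi_j=\min_{w\ge0}\ V_B(u_j+w)+\mathcal R_{a^j}(w).$$

The minimum exists by coercivity. By (2), $\Psi_0\le\mathrm{OPT}+4\varepsilon$. We prove by induction that

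$$\Psi_{j+1}\le\Psi_j-\langle a^j,\phi(\hat w_j)\rangle+\frac\varepsilon J,\qquad P(\hat w_j)\preceq\frac6\varepsilon I.\tag{10}$$

In particular, $\Psi_j\le4$ and $P(u_j)\preceq\omega I$ at every stage. Also $\|c\|^2\le4$ w.h.p., so Lemma 3 applies.

**Step 1: The sketch preserves one tangent plane.** Let $w^\circ$ attain $\Psi_j$. Put $A(w)=C(u_j+w)+\varepsilon I$ and $X=A(w^\circ)^{-1}B$. The affine function

$$\ell(w)=2\langle B,X\rangle-\langle X,A(w)X\rangle$$

is tangent to $V_B(u_j+w)$ at $w^\circ$. First-order optimality shows that $w^\circ$ also minimizes $\ell+\mathcal R_{a^j}$, with value $\Psi_j$.

The matrix $X$ is independent of $S$. Apply Fact 1 to $X^\top X$ and to the $N$ matrices $X^\top C_iX$. By linearity, w.h.p.,

$$\langle XS,A(w)XS\rangle\in(1\pm\nu)\langle X,A(w)X\rangle\qquad\text{simultaneously for all }w\ge0.$$

At $w=w^\circ$ this reads

$$V_c(u_j+w^\circ)=\langle BS,XS\rangle\in(1\pm\nu)\langle B,X\rangle=(1\pm\nu)V_B(u_j+w^\circ).$$

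For general $w$, insert $x=\frac{1-\nu}{1+\nu}XS$ into $V_c(u_j+w)=\max_x\,[2\langle c,x\rangle-\langle x,A(w)x\rangle]$. This gives

$$\ell(w)\le\frac{1+\nu}{(1-\nu)^2}V_c(u_j+w)\le(1+4\nu)V_c(u_j+w).\tag{11}$$

Inequality (11) holds for $\hat w_j$ even though $\hat w_j$ depends on $S$.

Lemma 3 with comparator $w^\circ$ gives

$$V_c(u_j+\hat w_j)+\mathcal R_{a^j}(\hat w_j)\le(1+\nu)^2\Psi_j+\nu\le5.\tag{12}$$

Together with (2), this proves the second part of (10). Combining (11) and (12),

$$\ell(\hat w_j)+\mathcal R_{a^j}(\hat w_j)\le\Psi_j+30\nu.\tag{13}$$

**Step 2: The fitted weights are close in cost.** Write $\hat w=\hat w_j$ and $o_i=\max\{\hat w_i,w_i^\circ\}$, omitting indices with $o_i=0$. On $(0,o_i]$ we have $\phi''\ge o_i^{q-2}/p$. All other terms of $\ell+\mathcal R_{a^j}$ are convex. Optimality of $w^\circ$ and (13) therefore give

$$\sum_ia_i^jo_i^{q-2}(\hat w_i-w_i^\circ)^2\le60p\nu.$$

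By (12) and $\Psi_j\le4$, we also have $\sum_ia_i^jo_i^q\le9q\le18$. Cauchy–Schwarz yields

$$\sum_ia_i^j|\phi(\hat w_i)-\phi(w_i^\circ)|\le\sum_ia_i^jo_i^{q-1}|\hat w_i-w_i^\circ|\le\sqrt{1080p\nu}\le\frac\varepsilon{3J}.\tag{14}$$

**Step 3: The missing weight is affordable at twice the cost.** Use $w'=(w^\circ-\hat w)_+$ as a candidate for $\Psi_{j+1}$. It has three properties:

- $u_{j+1}+w'\ge u_j+w^\circ$, so the $V_B$ term does not increase.
- $w'\le w^\circ$, so the spectral penalty does not increase.
- $\phi(w_i')\le|\phi(w_i^\circ)-\phi(\hat w_i)|$, by superadditivity of $\phi$.

Applying (14) twice,

$$\Psi_{j+1}\le\Psi_j-\langle a^j,\phi(w^\circ)\rangle+\frac{2\varepsilon}{3J}\le\Psi_j-\langle a^j,\phi(\hat w)\rangle+\frac\varepsilon J.$$

This proves (10).

**Step 4: The last completion is negligible.** Let $w^\circ$ now attain $\Psi_J\le4$. Since $a_i^J\ge2^J\varepsilon/n$, inequality (2) gives

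$$\lambda_{\max}(C(w^\circ))\le2\kappa\sum_iw_i^\circ\le2\kappa\Big(\frac{8n}{\varepsilon2^J}+N\iota\Big)\le\varepsilon^2.$$

Thus $C(u_J+w^\circ)+\varepsilon I\preceq(1+\varepsilon)(C(u_J)+\varepsilon I)$, and so $V_B(u_J)\le(1+\varepsilon)\Psi_J$. Using (2) once more and summing (10),

$$V_B(u_J)+\langle a,u_J\rangle\le(1+\varepsilon)\Big(\Psi_J+\sum_j\langle a^j,\phi(\hat w_j)\rangle\Big)+4NJ\iota\le(1+\varepsilon)(\Psi_0+\varepsilon)+\varepsilon^2\le\mathrm{OPT}+8\varepsilon.\qquad∎$$

## A.6 Proof of Corollaries 1.1 and 1.2

Take $C_i=Q_i$ and the scalars $P_i=\Gamma_i/\beta$, with $P_i=0$ if $\beta=\infty$. For any $\kappa>\kappa^*(\beta)$, Assumption 2 holds with $w^*=\rho/\mu_\rho$ for a suitable $\rho$. Both $\kappa_\rho$ and $\mathrm{err}(\rho)$ are invariant under scaling, so the output of Thm. 1 can be normalized to the simplex.

Try $\kappa=(1+\varepsilon)^j$ for $j=0,1,\dots$, with summable failure probabilities, stopping each run at its round budget. Test each output $w$ by the Lanczos method with a random start. In $\tilde O(\sqrt\kappa)$ products, its extreme Ritz values lie w.h.p. within $\varepsilon\lambda_{\max}(C(w))/\kappa$ of the extreme eigenvalues (Kuczyński & Woźniakowski, 1992).

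Accept if the Ritz values lie in $[1-\varepsilon,(1+\varepsilon)\kappa]$ and $P(w)\le1+\varepsilon$. Every correct output is accepted, and every accepted output meets the bounds of Thm. 1 up to $O(\varepsilon)$. The search therefore ends at some $\kappa\le(1+\varepsilon)\kappa^*(\beta)$. Rescaling $\varepsilon$ proves the first claim of Corollary 1.1.

The normalized aggregate $\sum_i\rho_iQ_i(\mathbf W-\mathbf W_i^*)$ is the gradient of

$$\tilde F(\mathbf W)=\tfrac12\sum_i\rho_i(\mathbf W-\mathbf W_i^*)^\top Q_i(\mathbf W-\mathbf W_i^*)\ge0,$$

whose minimizer is $\mathbf W_\rho$. Strong convexity and $Q_i\preceq H_i$ give

$$\frac{\mu_\rho}2\|\mathbf W^*-\mathbf W_\rho\|^2\le\tilde F(\mathbf W^*)\le\sum_i\rho_i\Gamma_i.$$

Nesterov's method satisfies $\|\mathbf W^R-\mathbf W_\rho\|^2\le(1+\kappa_\rho)e^{-R/\sqrt{\kappa_\rho}}\|\mathbf W^0-\mathbf W_\rho\|^2$ (Nesterov, 2004, Sec. 2.2). Finally, smoothness gives

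$$F(\mathbf W^R)-F(\mathbf W^*)\le L\|\mathbf W^R-\mathbf W_\rho\|^2+L\|\mathbf W_\rho-\mathbf W^*\|^2,$$

which proves the second claim.

For Corollary 1.2, run the same search with $\beta=\infty$, taking $C_i$ to be the outer product of row $i$ of $A$ with itself. A round is one product with $A$ and one with $A^\top$, and $N,d\le\mathrm{nnz}(A)$. ∎

## A.7 Proof of Theorem 2

Let $M=GG^\top$, where $G$ is $s\times s$ with independent $\mathcal N(0,1/s)$ entries. Put $t=s^2\lambda_{\min}(M)$. We use two published facts, valid for all large $s$.

- There is $c_1>0$ such that any algorithm making at most $s/2$ adaptive products with $M$ misestimates $t$ by at least $1/4$ with probability at least $c_1$ (Braverman et al., 2020).
- The variable $t$ converges in distribution to a law on $(0,\infty)$, and $\lambda_{\max}(M)\to4$ in probability (Edelman, 1988).

Hence, for some constant $K_1$, the event that $t\in[1/K_1,K_1]$ and $\lambda_{\max}(M)\le5$ has probability at least $1-c_1/3$.

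Give two clients the common minimizer $0$ and the Hessians

$$H_1=M\oplus0\oplus5,\qquad H_2=0_{s\times s}\oplus s^{-2}\oplus5.$$

With $E=1$ we have $Q_i=H_i$, so one product with $M$ simulates a round. On the event above,

$$\kappa_\rho=\frac{5s^2}{\min\{\rho_1t,\rho_2\}}.$$

The optimum is $\rho^*=(1,t)/(1+t)$, and $\kappa^*(\infty)\le5(1+K_1)s^2$. Choose $s=\lfloor\sqrt{\kappa/(5(1+K_1))}\rfloor$, so that $\kappa^*(\infty)\le\kappa$.

Any $(1+\varepsilon_0)$-optimal $\rho$ has $\rho_i\ge\rho_i^*/(1+\varepsilon_0)$ for both clients. Thus $|\rho_2-\rho_2^*|\le\varepsilon_0$, and

$$\Big|\frac{\rho_2}{\rho_1}-t\Big|=\frac{|\rho_2-\rho_2^*|}{\rho_1\rho_1^*}\le2\varepsilon_0(1+K_1)^2<\frac14$$

for a small constant $\varepsilon_0$. With $\delta_0=c_1/3$, the protocol estimates $t$ to this accuracy with failure probability at most $2c_1/3$. It must therefore use more than $s/2=\Omega(\sqrt\kappa)$ rounds. ∎
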